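# Exact Gradients under Read-Overwrites: Asynchronous Parallel Learning for Dense Models in Activation-Sized Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theory for lock-free learning assumes that a thread reads each weight once and computes a gradient at its private copy of the model. For dense models such copies are expensive. *AsynGrad* (Sun, 2016) instead reads the shared weights while it computes, so its update need not be a gradient at any point. We show that this can destroy convergence. On a one-neuron recurrent network with a smooth convex loss, two threads can fail at every learning rate, and $k$ randomly scheduled threads stay trapped for $e^{\Omega(k)}$ steps.

We then show that the error can be removed without copying the model. Our method *SpanGrad* runs backpropagation on changing weights and returns the exact gradient at a nearby point. It uses no locks, a constant factor more arithmetic, and private memory of the order of the activations. It achieves linear speedup on smooth and on nonsmooth non-convex losses, against a scheduler that sees the whole past. Finally, we prove that its worst-case memory is optimal up to a constant factor, even among programs with unlimited running time.

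## 1 Introduction

Lock-free stochastic gradient descent (SGD) lets several threads update one shared weight vector without waiting for each other. The analysis of *HogWild* by Niu et al. (2011) relied on sparse features. Later work covers inconsistent reads and dense updates (Lian et al., 2015; Mania et al., 2017), lost writes (Zhao et al., 2017), adaptive schedulers (Alistarh et al., 2018), nonsmooth losses (Kungurtsev et al., 2021), and arbitrary or sample-dependent delays (Mishchenko et al., 2022; Dahan et al., 2026).

All of these analyses assume that the update is a gradient or subgradient at some vector $\hat{\boldsymbol w}$. This vector may be stale, and it may mix coordinates from different moments, but each weight has only one value in it. The usual way to ensure this is to give every thread a private copy of the model.

Sun (2016) pointed out that copying is inefficient for dense models, and proposed *AsynGrad*, which interleaves reading with the gradient computation. A recurrent network then reads its weights at every token and again in the backward pass, and other threads change them in between. Sun calls this a read-overwrite, and reports errors in more than 90% of LSTM gradients with no loss of accuracy. His convergence theorem assumes that the errors are small. It leaves open whether read-overwrites are harmless in general, and what it costs to remove them.

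The same difficulty arises in pipeline parallelism. *PipeDream* stores a version of the weights for each minibatch in flight, so that its updates remain gradients (Harlap et al., 2018; Ilin and Richtárik, 2026). Methods without this storage accept an incorrect backward pass and correct it approximately (Yang et al., 2021; Kosson et al., 2021; Ajanthan et al., 2025). Yang et al. (2021) show on a quadratic model that the mismatch lowers the largest stable learning rate.

We answer both open questions. Read-overwrites can cause a failure that no learning rate repairs. They can be removed exactly, for every model that uses its weights through matrix-vector products. The worst-case memory needed to do so is of the order of the activations or of the model, whichever is smaller. To our knowledge, these are the first upper and lower bounds for computing exact gradients on changing weights in less memory than a copy.

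Our method fixes a virtual weight matrix one direction at a time. This algebra has been used for other purposes: in projected secant updates (Gay and Schnabel, 1978) and, closest to our form, to sample a Gaussian matrix on demand (Lu, 2021). We use it as a substitute for synchronization.

## 2 *SpanGrad*: Asynchronous Parallel Learning without Read Errors

We minimize $f(\boldsymbol w)=\mathbb E_{\boldsymbol z}f_{\boldsymbol z}(\boldsymbol w)$, where $\boldsymbol z$ is a uniformly random training sample. The vector $\boldsymbol w\in\mathbb R^d$ consists of matrices $W^j\in\mathbb R^{m_j\times p_j}$. A bias or an embedding vector is a matrix with one column. Weights are measured in the Euclidean (Frobenius) norm.

A *gradient program* is a deterministic program that accesses the weights only by requesting products $W^j\boldsymbol x$ or $(W^j)^T\boldsymbol y$. A request may depend on all earlier answers. Matrix $j$ receives at most $N_j$ requests, where $N_j$ is known once $\boldsymbol z$ is drawn and $\sum_jN_j\le N$. After its last request, the program outputs a vector entry by entry. On constant weights $\boldsymbol w$ we call this vector $\boldsymbol g_{\boldsymbol z}(\boldsymbol w)$. Backpropagation has this form. Its output is a sum of outer products of activations and error signals, and need not be stored in full.

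There are $k$ threads on a sequentially consistent shared memory. A memory step loads one coordinate or atomically adds to one coordinate. An *iteration* draws a fresh sample, computes an update $\boldsymbol s$, and then adds $-\gamma s_i$ to each coordinate $i$ once. A scheduler chooses which thread moves next. It may use the whole past, including all samples and random numbers drawn so far.

A *scan* of a matrix loads each entry once, possibly while other threads are writing. *AsynGrad* answers each request by multiplying with the values that a new scan returns.

### 2.1 *SpanGrad* Algorithm

For each matrix $W$, a thread keeps matrices $Q$ and $P$ whose orthonormal columns span the vectors requested so far on the right and on the left. It also keeps matrices $A$ and $B$, which commit it to a virtual matrix $\hat W$ with $\hat WQ=A$ and $\hat W^TP=B$. The shared memory is consulted only for the part of an answer that these commitments leave free. A noise level $\sigma>0$ is needed only for nonsmooth losses.

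**Algorithm 1** *SpanGrad*

```
Input: shared weights w, learning rate γ, noise level σ ≥ 0
Each thread repeats:
    Draw a sample z; set Q, A, P, B empty for every matrix
    Run the gradient program, answering its requests as below
    For each entry s_i of its output, add −γ s_i to w_i

Request Wx, where W = W^j is m × p:
    if N_j (m + p) ≥ m p then
        At this iteration's first request for W, scan W into private
            memory, then add σ times a fresh standard Gaussian matrix
        return the product with this copy
    r ← x − Q Qᵀ x
    if r ≠ 0 then
        q ← r / ‖r‖
        v ← W q              (one scan of the shared memory)
        v ← v + σ ξ          (ξ standard Gaussian, drawn after the scan)
        Append q to Q, and append P Bᵀ q + v − P Pᵀ v to A
    return A Qᵀ x

Request Wᵀy: the same, with Wᵀ for W and with (Q, A) and (P, B) exchanged
```

It is important that the scan multiplies the unit residual $\boldsymbol q$ instead of $\boldsymbol x$. If two nearly parallel vectors are multiplied by two slightly different matrices, every single matrix that explains both answers may be far from both.

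### 2.2 Theoretical Analysis of *SpanGrad*

We first show that a correction is needed. Consider a one-neuron recurrent network on two equal tokens, with a trainable input weight $w$:

$$h_1=\mathrm{relu}(w),\qquad h_2=\mathrm{relu}(w+uh_1),\qquad f(w)=\phi(w)+Mh_2. \tag{1}$$

Here $M>0$ and $u\in[-1-1/M,-1]$ are fixed. The function $\phi$ is continuously differentiable, equals $(1-w)^2/2$ on $[-1,1]$, and is affine on each side of this interval.

Since $h_2=0$ for every $w$, we have $f=\phi$. The loss is therefore convex and smooth, with minimum 0. Backpropagation with $\mathrm{relu}'(0)=0$ returns its correct derivative at every point.

An *AsynGrad* iteration takes three steps: a load for $h_1$, a load for $h_2$ and $\phi$, and an add. Call step $t$ *$\ell$-covered* if some iteration makes its first load in $[t-\ell,t)$ and makes its second load and its add in $(t,t+\ell]$.

**Theorem 1** (read-overwrites trap *AsynGrad*). *Run AsynGrad on (1) from $w=-1/2$, with $M=6\ell+2$ for an integer $\ell\ge1$.*

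*(a) Suppose every add step is $\ell$-covered. For every $\gamma>0$, the steps at which $f\ge1/2$ have lower density at least $1/2$. If $\gamma\le1/(6\ell)$, then $f\ge1/8$ at every step. Such a schedule exists with two threads of equal speed and $\ell=3$.*

*(b) There is an absolute constant $c>0$ such that the following holds for all large $k$. Let $\ell=k$ and $\gamma\le1/(6k)$, and give each step to an independent uniformly random thread. With probability at least $1-e^{-ck}$, we have $f\ge1/8$ throughout the first $e^{ck}$ steps.*

With private copies, the same problem reaches $f<1/8$ in $O(k+1/\gamma)$ steps under any schedule. For $\gamma\le1/(kM)$ the trapped iterates stay in $[-1,1/2]$, where conditions (4)–(7) of Sun (2016) hold. His further assumption of small errors therefore cannot be dropped.

Automatic differentiation is known to create artificial critical points, which serial SGD typically avoids (Bolte and Pauwels, 2020). Network (1) has none. Its trap comes only from the repeated read.

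We now turn to *SpanGrad*. Let

$$\Lambda=1+\lceil\log_2N\rceil,\qquad S_j=\min\{m_jp_j,\ N_j(m_j+p_j)\}.$$

The quantity $N_j(m_j+p_j)$ is the total length of the vectors that enter and leave $N_j$ products with $W^j$. For backpropagation, these are the activations and error signals. Let $\bar{\boldsymbol w}_t$ be the content of the shared memory when iteration $t$ starts.

**Theorem 2** (*SpanGrad* exactness). *Let $\sigma=0$. For every gradient program and every execution, iteration $t$ outputs*

$$\boldsymbol s_t=\boldsymbol g_{\boldsymbol z_t}(\hat{\boldsymbol w}_t)\quad\text{for some }\hat{\boldsymbol w}_t\text{ with}\quad\|\hat{\boldsymbol w}_t-\bar{\boldsymbol w}_t\|\le\Lambda\sum_v\gamma\|\boldsymbol s_v\|, \tag{2}$$

*where $v$ ranges over the other iterations that overlap $t$. The iteration uses $O(\sum_jS_j)$ additional words. It uses $O(\sum_jN_jS_j)$ additional operations, which is at most a constant times the cost $\sum_jN_jm_jp_j$ of the dense products.*

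No smoothness is assumed, and the bound involves neither the dimension nor any condition number of the activations. A full private copy satisfies (2) with 1 in place of $\Lambda$.

The point $\hat{\boldsymbol w}_t$ depends on the sample, so convergence needs its own argument. We assume that each iteration overlaps at most $\tau$ iterations, itself included. When iterations take comparable time, $\tau=O(k)$. We also assume $\|\boldsymbol g_{\boldsymbol z}(\boldsymbol w)\|\le\kappa$ for all $\boldsymbol z$ and $\boldsymbol w$. There are two cases.

- **Smooth case.** Each $\boldsymbol g_{\boldsymbol z}=\nabla f_{\boldsymbol z}$ is $L$-Lipschitz. We take $\sigma=0$ and $F=f$.
- **Nonsmooth case.** Each $f_{\boldsymbol z}$ is $\kappa$-Lipschitz, and $\boldsymbol g_{\boldsymbol z}$ is Borel and equals $\nabla f_{\boldsymbol z}$ almost everywhere. We take $\sigma>0$, $L=\kappa/\sigma$ and $F(\boldsymbol w)=\mathbb Ef(\boldsymbol w+\sigma\boldsymbol Z)$, where $\boldsymbol Z$ is standard Gaussian.

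Backpropagation on ReLU networks is correct almost everywhere (Bolte and Pauwels, 2020). In the second case, $F$ is the usual Gaussian smoothing (Nesterov and Spokoiny, 2017).

**Theorem 3** (*SpanGrad* convergence rate). *In either case, run $T$ iterations to completion from $\boldsymbol w_0$, and let $\Delta=F(\boldsymbol w_0)-\inf F$. For every scheduler with overlap at most $\tau$ and every $\gamma>0$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar{\boldsymbol w}_t)\|^2\le\frac{2\Delta}{\gamma T}+3L\gamma\kappa^2+14(L\gamma\kappa\Lambda\tau)^2. \tag{3}$$

*With $\gamma=\min\{\epsilon^2/(9L\kappa^2),\ \epsilon/(7L\kappa\Lambda\tau)\}$, the right side is at most $\epsilon^2$ once*

$$T\ge L\Delta\max\Big\{\frac{54\kappa^2}{\epsilon^4},\ \frac{42\kappa\Lambda\tau}{\epsilon^3}\Big\}. \tag{4}$$

The first term of (4) is the usual bound for serial SGD. The speedup is thus linear while $\Lambda\tau\le\kappa/\epsilon$.

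The best bounds we know for smooth non-convex losses with sample-dependent delays have the same form (Mishchenko et al., 2022; Dahan et al., 2026). They have $k$ in place of $\Lambda\tau$ and the variance in place of $\kappa^2$, and they need no delay bound. They require private copies and indivisible updates of the whole vector.

In the nonsmooth case, the guarantee transfers to $f$. Given $\rho>0$ and $\epsilon<\kappa$, take $\sigma=\rho/(\sqrt d+\sqrt{2\log(\kappa/\epsilon)})$. Gaussian concentration gives $\Pr(\|\sigma\boldsymbol Z\|>\rho)\le\epsilon/\kappa$. So $\nabla F(\boldsymbol w)$ is within $2\epsilon$ of the closed convex hull of the gradients of $f$ in the $\rho$-ball around $\boldsymbol w$. A uniformly chosen $\bar{\boldsymbol w}_t$ is therefore $(\rho,3\epsilon)$-stationary in the Goldstein sense, in expectation.

It remains to ask whether less memory is enough. On constant weights, activations can be discarded and recomputed (Griewank, 1992). We show that on changing weights, no program can save more than a constant factor in the worst case.

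Let $n\le m$. Take $2n$ tokens $\boldsymbol x_j=(1,j,\dots,j^{n-1},0,\dots,0)^T\in\mathbb R^m$ and the fixed matrix $V\in\mathbb R^{2m\times m}$ with $V_{ia}=i^{a-1}$. With trainable $W\in\mathbb R^{m\times m}$ and $\boldsymbol u_j,\boldsymbol u_j'\in\mathbb R^{2m}$, define

$$\boldsymbol h_j=VW\boldsymbol x_j,\qquad f=\sum_{j=1}^{2n}\big(\langle\boldsymbol u_j,\boldsymbol h_j\rangle+\langle\boldsymbol u_j',\boldsymbol h_j\circ\boldsymbol h_j\rangle\big), \tag{5}$$

where $\circ$ is the entrywise product.

We allow any deterministic machine that loads single weights and adds numbers to a write-only output vector, initially zero. It may do both in any order and any number of times. Its *configuration* is its entire private state. The configuration determines the next action and, together with the loaded value if there is one, the next configuration.

- A machine with *$S$ bits* has at most $2^S$ configurations.
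- A machine with *$S$ words* has $S$ real registers and countably many control states. Each control state specifies a load into a register, an add from a register, a branch on the sign of a register, a halt, or an update of the registers. The update may be any map definable in the real exponential field, which includes arithmetic, roots, exp, log and max.

Call a machine *$\delta$-safe* if it halts and outputs the gradient of $f$ at *some* point whenever the weights change at most once during its run, by a vector of norm at most $\delta$.

**Theorem 4** (memory lower bound). *Consider network (5) and any $\delta>0$.*

*(a) A $\delta$-safe machine with $S$ words that outputs $\nabla f(\boldsymbol w)$ on constant weights $\boldsymbol w$ has $S\ge nm/2$.*

*(b) Let $K>0$. Suppose a machine with $S$ bits is $\delta$-safe and, on constant weights $\boldsymbol w$, outputs the gradient at a point within $K\delta$ of $\boldsymbol w$. Then $S\ge nm/(8K+2)$. This holds even if both properties are required only for weights of norm at most $2K\delta$.*

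On constant weights, backpropagation for (5) can process one token at a time in $O(m)$ words. *SpanGrad* with $\sigma=0$ meets the conditions of (a) with $O(nm)$ words. So the possibility of one arbitrarily small concurrent update raises the required memory from $O(m)$ to $\Theta(nm)$. The theorem concerns exact gradients. It does not say that every convergent method needs this much memory.

Section 4 contains all four proofs.

## 3 Consequences for Dense Feature Models

We report no experiments. This section states what the theorems give for the two models studied by Sun (2016).

### 3.1 Dense-CRF

With tag set $Y$ and $p$ input features, the edge scores at position $i$ are $W\boldsymbol x_i$, where $W\in\mathbb R^{|Y|^2\times p}$. On a sentence of length $n$, forward-backward is a gradient program with $O(n)$ requests. Under *SpanGrad*, both passes and the normalizer belong to a single CRF. For bounded features, the log-loss has a bounded and Lipschitz gradient, so the smooth case of Theorem 3 applies.

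### 3.2 LSTM

Each $m\times m$ gate matrix receives at most $2n$ requests. Table 1 compares the three ways to read it. The saving is large when the network is wide and the sample is short. Otherwise a copy is no larger than the activations and error signals, and *SpanGrad* makes one. The same comparison applies to stored weight versions in a pipeline, with $n$ the number of tokens in a microbatch.

Table 1: Reading one $m\times m$ matrix on a sample of length $n$.

| Method | Additional words per thread | Update is a gradient |
|---|---|---|
| *AsynGrad* | 0 | not in general |
| Private copy | $m^2$ | yes |
| *SpanGrad* | $O(m\min\{m,n\})$ | yes |

## 4 Proof

We analyze the trap first. We then construct the virtual point, derive the convergence bound from it, and prove the memory bound.

### 4.1 The Trap (Theorem 1)

If the two loads return $w'$ and $w''$, backpropagation outputs

$$s=\phi'(w'')+M\,\mathbf 1[w''+u\,\mathrm{relu}(w')>0]\,\big(1+u\,\mathbf 1[w'>0]\big).$$

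We have $\phi'\in[-2,0]$ and $M(1+u)\in[-1,0]$. If $w'\le0<w''$, then $s\in[M-2,M]$, and we call the update a *kick*. Otherwise $s\in[-3,0]$. So a kick lowers $w$ by at least $6\gamma\ell$, and every other step raises $w$ by an amount in $[0,3\gamma]$.

Let $w(t)$ be the value after step $t$. A *crossing* is a step $t$ with $w(t-1)\le0<w(t)$. It is *clean* if $w(r)\le0$ for $\max\{0,t-\ell\}\le r<t$. The first crossing is clean.

Suppose $t$ is a clean and $\ell$-covered crossing. We claim that a kick is added in $(t,t+\ell]$. If not, $w$ stays positive on this interval. The covering iteration then loads a nonpositive value followed by a positive one, and adds a kick by step $t+\ell$. This is a contradiction.

Let $t'\le t+\ell$ be the step of the first kick after $t$. Then

$$0<w(r)\le3\gamma\ell\quad(t\le r<t'),\qquad w(t')\le-3\gamma\ell.$$

Hence $w\le0$ on $[t',t'+\ell]$, and the next crossing is clean. By induction, as long as all crossings are covered, we have $w\le3\gamma\ell$. Moreover, each positive period lasts at most $\ell$ steps and is followed by a longer nonpositive period.

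Crossings are add steps. Also $f\ge1/2$ for $w\le0$, and $f\ge1/8$ for $w\le1/2$. This proves the bounds in (a). For the schedule, let each of two threads make one load, and then let them alternate in blocks of three steps. For an add at step $t$, the other thread loads at $t-2$ and $t+2$ and adds at $t+3$. So every add is 3-covered.

For (b), we have $w(0)=-1/2\le-3\gamma k$, so there is no crossing in the first $k$ steps. Fix $t>k$ and condition on the schedule before step $t-k$. For each thread $i$ there is $n_i\in\{1,2,3\}$ such that its $n_i$-th next step is a first load. Call thread $i$ *good* if it receives exactly $n_i$ steps in $[t-k,t)$ and at least two steps in $(t,t+k]$.

These two counts are independent $\mathrm{Bin}(k,1/k)$ variables. So for $k\ge3$, each thread is good with probability at least an absolute constant $c_0>0$. Changing one of the $2k$ scheduling choices changes the number of good threads by at most 2. By the bounded differences inequality (McDiarmid, 1989), for $k>1/c_0$,

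$$\Pr(\text{fewer than two threads are good})\le\exp\big(-(c_0k-1)^2/(4k)\big).$$

If two threads are good, one of them does not move at step $t$, and it covers $t$. A union bound over $t\le e^{ck}$, with $c=c_0^2/10$ and $k$ large, proves (b).

Finally, while $w\le0$, no second load creates a kick, and at most $k$ kicks are pending. So $w\ge\min\{-1/2,-k\gamma M\}$ at all times, which gives the interval stated after the theorem. □

### 4.2 The Virtual Point (Theorem 2)

Fix one iteration and drop the index $t$. Number its scans $a=1,2,\dots$ in time order. There are at most $N$ of them. Let $\boldsymbol w^{(a)}\in\mathbb R^d$ hold the values loaded in scan $a$ on the scanned matrix, and the content of the memory at the end of that scan elsewhere. Put $\boldsymbol w^{(0)}=\bar{\boldsymbol w}$. All projectors below are orthogonal projectors.

**Lemma 1.** *For any $\sigma\ge0$, there are projectors $\Pi_a$ on $\mathbb R^d$ with mutually orthogonal ranges, and vectors $\boldsymbol c_a=\Pi_a\boldsymbol w^{(a)}+\sigma\boldsymbol\zeta_a$, with the following properties.*

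*(i) $\Pi_a$ is determined before scan $a$. Given the past up to its draw, $\boldsymbol\zeta_a$ is standard Gaussian on the range of $\Pi_a$.*

*(ii) The output is $\boldsymbol g_{\boldsymbol z}(\boldsymbol w')$ for every $\boldsymbol w'$ such that $\Pi_a\boldsymbol w'=\boldsymbol c_a$ for all $a$.*

*Proof.* Different matrices occupy orthogonal blocks of $\mathbb R^d$, so we treat each separately. For a copied matrix, $\Pi_a$ projects onto its block and $\boldsymbol c_a$ is the noisy copy.

For any other matrix, write $P^\perp=I-PP^T$ and $Q^\perp=I-QQ^T$. The map $X\mapsto P^\perp XQ^\perp$ is a projector whose range shrinks at each scan. Let $\Pi_a$ be this projector before scan $a$ minus this projector after it. Successive differences of nested projectors are projectors with mutually orthogonal ranges.

By symmetry, suppose scan $a$ appends $\boldsymbol q$ to $Q$. Then $\Pi_aX=P^\perp X\boldsymbol q\boldsymbol q^T$. Set $\boldsymbol c_a=P^\perp\boldsymbol v\boldsymbol q^T$ and $\boldsymbol\zeta_a=P^\perp\boldsymbol\xi\boldsymbol q^T$, where $\boldsymbol v$ includes the noise. This gives the formula for $\boldsymbol c_a$ and property (i).

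We claim that every $X$ that satisfies the constraints $\Pi_bX=\boldsymbol c_b$ imposed so far on this block also satisfies $XQ=A$ and $X^TP=B$. This is vacuous at the start. Suppose it holds before scan $a$, and also $\Pi_aX=\boldsymbol c_a$. Then $P^\perp X\boldsymbol q=P^\perp\boldsymbol v$, so

$$X\boldsymbol q=PP^TX\boldsymbol q+P^\perp X\boldsymbol q=PB^T\boldsymbol q+P^\perp\boldsymbol v.$$

This is the new column of $A$, which proves the claim.

When a request $\boldsymbol x$ is answered, $\boldsymbol x=QQ^T\boldsymbol x$. The answer is therefore $AQ^T\boldsymbol x=X\boldsymbol x$, and likewise for requests on the left. Thus every answer is the one that the constant weights $\boldsymbol w'$ would give. The program is deterministic, so (ii) follows. □

Another thread may spread one update over many of our scans. We control this by the dyadic argument of Rademacher and Menshov, in the form used for triangular truncation (see Kwapień and Pełczyński, 1970).

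**Lemma 2.** *Let $(\Pi_a)_{a\le N}$ and $(E_b)_{b\le N}$ each be a family of projectors with mutually orthogonal ranges. Then $\sum_{b\le a}\Pi_aE_b$, summed over all such pairs, has operator norm at most $\Lambda$.*

*Proof.* For any two such families $(\Pi_i')$ and $(E_i')$,

$$\Big\|\sum_i\Pi_i'E_i'\boldsymbol x\Big\|^2=\sum_i\|\Pi_i'E_i'\boldsymbol x\|^2\le\sum_i\|E_i'\boldsymbol x\|^2\le\|\boldsymbol x\|^2. \tag{6}$$

Pad both families with zeros to length $2^{\Lambda-1}$. By (6), the pairs with $a=b$ contribute norm at most 1. For each pair $b<a$, there is exactly one dyadic interval $I$ with $b$ in its left half $I^-$ and $a$ in its right half $I^+$. The intervals of a given length contribute

$$\sum_I\Big(\sum_{a\in I^+}\Pi_a\Big)\Big(\sum_{b\in I^-}E_b\Big),$$

which has norm at most 1 by (6). There are $\Lambda-1$ lengths. □

For each coordinate $i$, the values $w^{(0)}_i,w^{(1)}_i,\dots$ are contents of that memory cell at successive times. For another overlapping iteration $v$, let $E_{v,b}$ project onto the coordinates $i$ that $v$ updates between the times of $w_i^{(b-1)}$ and $w_i^{(b)}$. Since $v$ updates each coordinate once, these coordinate sets are disjoint for different $b$. Moreover,

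$$\boldsymbol w^{(a)}-\bar{\boldsymbol w}=-\gamma\sum_v\sum_{b=1}^aE_{v,b}\boldsymbol s_v.$$

Applying Lemma 2 for each $v$ gives, for any $\sigma\ge0$,

$$\Big\|\sum_a\Pi_a(\boldsymbol w^{(a)}-\bar{\boldsymbol w})\Big\|\le\Lambda\sum_v\gamma\|\boldsymbol s_v\|. \tag{7}$$

For $\sigma=0$, set $\hat{\boldsymbol w}=\bar{\boldsymbol w}+\sum_a\Pi_a(\boldsymbol w^{(a)}-\bar{\boldsymbol w})$. Then $\Pi_a\hat{\boldsymbol w}=\boldsymbol c_a$ for every $a$, so Lemma 1 and (7) give (2).

A copied matrix occupies $S_j$ words. For any other matrix, $Q,A,P,B$ together have at most $N_j(m_j+p_j)=S_j$ entries. Each request makes at most one scan and a constant number of products with these four matrices. This gives the stated costs. □

### 4.3 Convergence Bound (Theorem 3)

In the nonsmooth case, $\nabla F(\boldsymbol w)=\mathbb E\boldsymbol g_{\boldsymbol z}(\boldsymbol w+\sigma\boldsymbol Z)$. By Pinsker's inequality, the densities of $\mathcal N(\boldsymbol w,\sigma^2I)$ and $\mathcal N(\boldsymbol w',\sigma^2I)$ are within $\|\boldsymbol w-\boldsymbol w'\|/\sigma$ in $L^1$. So in both cases, $\nabla F$ is $L$-Lipschitz and bounded by $\kappa$.

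Put $\delta=\gamma\kappa\Lambda\tau$. If $L\delta>\kappa/2$, the right side of (3) exceeds $\kappa^2$ and there is nothing to prove. We therefore assume $L\delta\le\kappa/2$. By Lemma 1, every update has norm at most $\kappa$, so the right side of (7) is at most $\delta$.

We use a virtual iterate, in the spirit of Mania et al. (2017). Here, however, an iteration that starts earlier may depend on a sample that is drawn later. We therefore build the iterate from *forecasts* of the updates, which depend only on the past.

The forecast $\boldsymbol e_t$ of iteration $t$ is zero before the iteration starts. When the sample is drawn, it becomes

$$\boldsymbol e_{t,0}=\mathbb E_{\boldsymbol Z}\,\boldsymbol g_{\boldsymbol z_t}(\bar{\boldsymbol w}_t+\sigma\boldsymbol Z).$$

Given the past, this has mean $\nabla F(\bar{\boldsymbol w}_t)$. In the smooth case, the forecast changes once more, to $\boldsymbol s_t$, just before the iteration's first write. In the nonsmooth case, it changes at the $a$-th noise draw to

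$$\boldsymbol e_{t,a}=\mathbb E_{\boldsymbol Z}\,\boldsymbol g_{\boldsymbol z_t}\Big(\sum_{b\le a}\boldsymbol c_b+\Big(I-\sum_{b\le a}\Pi_b\Big)(\bar{\boldsymbol w}_t+\sigma\boldsymbol Z)\Big). \tag{8}$$

By Lemma 1(ii), the last of these equals $\boldsymbol s_t$. In both cases, $\|\boldsymbol e_t\|\le\kappa$ at all times, and $\boldsymbol e_t=\boldsymbol s_t$ by the time iteration $t$ writes.

Let $\boldsymbol D_1,\boldsymbol D_2,\dots$ be the changes of $\boldsymbol e_t$ after $\boldsymbol e_{t,0}$, padded with zeros to length $N$. In the nonsmooth case, let $\boldsymbol b_a$ be the mean of $\boldsymbol D_a$ given the past up to the $a$-th draw. In the smooth case, let $\boldsymbol b_a=\boldsymbol D_a$. Define

$$\beta_t=\sum_a\|\boldsymbol b_a\|,\qquad\nu_t=\mathbb E\Big[\|\boldsymbol e_{t,0}\|^2+\sum_a\|\boldsymbol D_a\|^2\Big].$$

**Lemma 3.** *We have $\nu_t\le3\kappa^2$ and $\mathbb E\beta_t^2\le4L^2\delta^2$.*

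*Proof.* In the smooth case, Theorem 2 gives $\|\boldsymbol D_1\|\le L\delta\le\kappa/2$, and both bounds follow.

In the nonsmooth case, condition on the past up to the $a$-th draw. Then $\boldsymbol D_a$ is a function of $\boldsymbol c_a$, with norm at most $2\kappa$. On the range of $\Pi_a$, let $\pi$ be the density of $\boldsymbol c_a$, which is that of $\mathcal N(\Pi_a\boldsymbol w^{(a)},\sigma^2I)$. Let $\pi'$ be the density of $\mathcal N(\Pi_a\bar{\boldsymbol w}_t,\sigma^2I)$. Orthogonal components of $\boldsymbol Z$ are independent, so (8) gives $\int\boldsymbol D_a\pi'=0$.

Write $\mu_a=\|\Pi_a(\boldsymbol w^{(a)}-\bar{\boldsymbol w}_t)\|$ and

$$\eta_a^2=\int(\sqrt\pi-\sqrt{\pi'})^2=2\big(1-e^{-\mu_a^2/(8\sigma^2)}\big)\le\frac{\mu_a^2}{4\sigma^2}.$$

By orthogonality and (7), $\sum_a\mu_a^2\le\delta^2$ in every execution. Hence $\sum_a\eta_a^2\le\eta^2$, where $\eta=\delta/(2\sigma)=L\delta/(2\kappa)\le1/4$.

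Let $v_a=\int\|\boldsymbol D_a\|^2\pi$. The identity $\pi-\pi'=2\sqrt\pi(\sqrt\pi-\sqrt{\pi'})-(\sqrt\pi-\sqrt{\pi'})^2$ and the Cauchy–Schwarz inequality give

$$\|\boldsymbol b_a\|=\Big\|\int\boldsymbol D_a(\pi-\pi')\Big\|\le2\eta_a\sqrt{v_a}+2\kappa\eta_a^2.$$

Summing over $a$ gives $\beta_t\le2\eta(\sum_av_a)^{1/2}+2\kappa\eta^2$. Since $\mathbb E\sum_av_a\le\nu_t$,

$$(\mathbb E\beta_t^2)^{1/2}\le2\eta\sqrt{\nu_t}+2\kappa\eta^2. \tag{9}$$

Expanding the squared norm of the forecast along its changes gives

$$\kappa^2\ge\mathbb E\|\boldsymbol s_t\|^2=\nu_t+2\,\mathbb E\sum_a\langle\boldsymbol e_{t,a-1},\boldsymbol b_a\rangle\ge\nu_t-2\kappa\,\mathbb E\beta_t.$$

With (9) and $\eta\le1/4$, we get $\nu_t\le\frac54\kappa^2+\kappa\sqrt{\nu_t}$. So $\sqrt{\nu_t}\le\frac{1+\sqrt6}{2}\kappa<\sqrt3\,\kappa$. The right side of (9) is then at most $(2\sqrt3+\frac12)\kappa\eta\le4\kappa\eta=2L\delta$. □

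At each moment, define the virtual iterate $\boldsymbol y=\boldsymbol w_0-\gamma\sum_v\boldsymbol e_v$. From just before iteration $t$ starts until it ends,

$$\|\boldsymbol y-\bar{\boldsymbol w}_t\|\le\gamma\kappa\tau\le\delta. \tag{10}$$

To see this, let $\boldsymbol s_v^-$ be the part of $\boldsymbol s_v$ written before $t$ starts. Then $\boldsymbol y-\bar{\boldsymbol w}_t=-\gamma\sum_v(\boldsymbol e_v-\boldsymbol s_v^-)$. Only iterations that overlap $t$ contribute. Each term is either a forecast or $\boldsymbol s_v$ with some coordinates set to zero, so its norm is at most $\kappa$.

When a forecast changes by $\boldsymbol D$, smoothness gives

$$F(\boldsymbol y-\gamma\boldsymbol D)-F(\boldsymbol y)\le-\gamma\langle\nabla F(\boldsymbol y),\boldsymbol D\rangle+\tfrac12L\gamma^2\|\boldsymbol D\|^2.$$

Here $\boldsymbol y$ is determined by the past. So at each random draw, we may replace $\boldsymbol D$ in the linear term by its conditional mean. Let $G_t=\|\nabla F(\bar{\boldsymbol w}_t)\|$. By (10), the expected total change of $F(\boldsymbol y)$ caused by iteration $t$ is at most

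$$\gamma\,\mathbb E\big[-G_t^2+L\delta G_t+(G_t+L\delta)\beta_t\big]+\tfrac12L\gamma^2\nu_t.$$

We have $L\delta G_t\le G_t^2/4+L^2\delta^2$ and $G_t\beta_t\le G_t^2/4+\beta_t^2$. By Lemma 3, the last display is at most

$$-\tfrac\gamma2\,\mathbb EG_t^2+7\gamma L^2\delta^2+\tfrac32L\gamma^2\kappa^2.$$

The changes caused by all $T$ iterations sum to at least $-\Delta$. Dividing by $\gamma T/2$ gives (3). With the stated $\gamma$ and with (4), each of its three terms is at most $\epsilon^2/3$. □

### 4.4 Memory Bound (Theorem 4)

Set all weights to zero except the first $n$ columns of $W$, and write $W\in\mathbb R^{m\times n}$ for these columns. Let $r=nm$. We track only the output coordinates that belong to the $\boldsymbol u_j$ and $\boldsymbol u_j'$. On them, the gradient at any point depends only on these $n$ columns. It equals $\Gamma(W)=(H,H\circ H)$, where

$$H_{ij}=\psi_W(i,j)\quad(i\le2m,\ j\le2n),\qquad\psi_W(x,y)=\sum_{a\le m,\ b\le n}W_{ab}\,x^{a-1}y^{b-1}.$$

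A polynomial of degree less than $2m$ in $x$ and less than $2n$ in $y$ that vanishes on this grid is zero. In particular, $\Gamma$ is injective.

**Lemma 4.** *If $\Gamma(W_1)+\Gamma(W_4)=\Gamma(W_2)+\Gamma(W_3)$, then $W_1=W_2$ or $W_1=W_3$.*

*Proof.* Substituting $H_4=H_2+H_3-H_1$ into the equation for the squares gives $(H_1-H_2)\circ(H_1-H_3)=0$. So the product $\psi_{W_1-W_2}\psi_{W_1-W_3}$ vanishes on the grid and is the zero polynomial. One of its factors must be zero. □

Let $O(W)$ be the tracked output of the run on constant weights $W$.

**Lemma 5.** *Fix a $\delta$-safe machine and a set $\Omega$ of matrices with diameter at most $\delta$. For each $W\in\Omega$, one can select two consecutive configurations of its run so that $O(W)$ is a function of the selected pair.*

*Proof.* A halting run on constant weights never repeats a configuration. If the run of $W$ visits $C$, split $O(W)$ into the *past* $\boldsymbol p(C,W)$, added before reaching $C$, and the *future* $\boldsymbol f(C,W)$, added from then on.

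Suppose the runs of $W,W'\in\Omega$ both visit $C$, with splits $(\boldsymbol p,\boldsymbol f)$ and $(\boldsymbol p',\boldsymbol f')$. We may switch the weights from either matrix to the other when the machine is in $C$. By safety, the four vectors

$$\boldsymbol p+\boldsymbol f,\qquad\boldsymbol p+\boldsymbol f',\qquad\boldsymbol p'+\boldsymbol f,\qquad\boldsymbol p'+\boldsymbol f'$$

all lie in the image of $\Gamma$. The outer two and the inner two have the same sum. Lemma 4 gives $\boldsymbol f=\boldsymbol f'$ or $\boldsymbol p=\boldsymbol p'$.

It follows that the runs from $\Omega$ through $C$ all have the same past or all have the same future. Indeed, suppose two of them have different pasts. They share a future. Any third run differs in its past from one of the two, and so has that future too.

Call $C$ *settled* if the futures agree. A halting configuration is settled. We may assume that each run takes at least one step. In the run of $W$, let $C'$ be the first settled configuration after the initial one, and let $C$ be its predecessor.

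Either $C$ is initial, and every past at $C$ is zero, or $C$ is not settled. In both cases, $C$ determines the past. It also determines what is added in the next step, and $C'$ determines the future. Together they determine $O(W)$. □

**Part (a).** The real exponential field is o-minimal (Wilkie, 1996). Hence its definable sets are measurable, and a definable subset of $\mathbb R^r$ with positive measure has no definable injection into $\mathbb R^{r'}$ for $r'<r$ (van den Dries, 1998).

We may include a step counter in the control state. In a ball of diameter $\delta$, the matrices whose complete runs follow a given finite sequence of control states form a definable set. Countably many such sets cover the ball, so one of them, $\Omega$, has positive measure.

On $\Omega$, the registers, the past and the future at each of the finitely many steps are definable functions of $W$. Being settled at a given step is a first-order condition on these functions. So the step selected in Lemma 5 is constant on some definable subset of positive measure.

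On this subset, the $2S$ register values of the selected pair determine $O(W)=\Gamma(W)$, and hence $W$. This is a definable injection into $\mathbb R^{2S}$, so $2S\ge r$.

**Part (b).** We use a volume argument of the kind applied to rounding schemes by Vander Woude et al. (2023). Let $\mathcal B$ be the closed ball of radius $2K\delta$ around zero in $\mathbb R^r$. Partition $\mathcal B$ into cells according to the value of $O$. There are finitely many cells, since a run has at most $2^S$ steps and its configurations determine its output. As $\Gamma$ is injective, each cell lies in a ball of radius $K\delta$.

Enlarge each cell by the open ball of radius $\delta/2$. The Brunn–Minkowski inequality states that $\mathrm{vol}(X+Y)^{1/r}\ge\mathrm{vol}(X)^{1/r}+\mathrm{vol}(Y)^{1/r}$. So the enlarged cell has at least $(1+\frac1{2K})^r$ times the volume of the closure of the cell.

By Lemma 5, an open ball of radius $\delta/2$ meets at most $4^S$ cells. Thus no point lies in more than $4^S$ enlarged cells. All enlarged cells lie in the ball of radius $2K\delta+\delta/2$. Comparing volumes gives

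$$4^S\Big(1+\frac1{4K}\Big)^r\ge\Big(1+\frac1{2K}\Big)^r.$$

Since $\log_2(1+x)\ge x$ on $[0,1]$, we conclude that $2S\ge r\log_2\big(1+\frac1{4K+1}\big)\ge\frac r{4K+1}$. □

## 5 Conclusions

Read-overwrites differ from delays: they can stop learning on a smooth convex loss at every learning rate. *SpanGrad* removes them for every gradient program and keeps linear speedup. It needs only activation-sized memory, and in the worst case no deterministic method with a write-only output can return exact gradients with less, up to a constant factor.

Our guarantees are stated in exact arithmetic, and the rate assumes bounded overlap. Lemma 1 holds under arbitrary writes, so the output remains a gradient even when updates are lost. The distance bound and the rate use atomic adds on single coordinates. We do not know whether the factor $\Lambda$ is necessary at this memory size.
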